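# Entrywise Inference of Dependency Knowledge Graphs at the Optimal Signal Strength

Claude

*Autonomous unpublished manuscript*

## Abstract

Edges of a knowledge graph built from electronic health records must often be tested from a single pooled co-occurrence matrix. Under the dynamic log-linear topic model, Xu et al. (2025) proved entrywise asymptotic normality of a low-rank pointwise mutual information estimator. For a vocabulary of size $d$, their conditions require at least order $d^{20}$ recorded events and a signal that vanishes as the sample grows. We remove both restrictions. Our estimator uses the same co-occurrence matrix and solves a low-rank estimating equation that holds exactly in the population. It is entrywise asymptotically normal with as few as $d\,\mathrm{polylog}(d)$ events, allows inner products of constant order, and has no upper limit on the sample size. Its variance can be estimated from summary data under both the null and the alternative. We show that the signal condition is necessary up to logarithmic factors. For small embeddings, which include the whole regime of Xu et al., geometric lag weights attain the exact information bound for patient-level data.

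*Keywords:* low-rank models, co-occurrence data, leave-one-out analysis, asymptotic efficiency

## 1 Introduction

A knowledge graph (KG) on the codes of an electronic health record (EHR) system describes which diagnoses, drugs and procedures are related. Such graphs are often built by factorizing a pointwise mutual information (PMI) matrix (Levy and Goldberg, 2014), because this needs only pooled counts that hospitals can share. Deciding whether an edge is present then requires the sampling distribution of an estimated inner product of two embeddings.

The dynamic log-linear topic model of Arora et al. (2016) gives this problem a statistical formulation. Lu, Jin and Cai (2023) obtained estimation rates in a version of it. Xu et al. (2025) developed the first inferential theory: their Theorem 3.6 shows that the rank-$p$ truncation of the empirical PMI matrix is entrywise asymptotically normal. With $n$ patients, average record length $T$ and leading signal eigenvalue $\kappa^2$, that theorem requires
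$$
d^{6}(nT)^{-1/2}\lesssim\kappa^2\lesssim d\,(nT)^{-1/4}, \tag{1}
$$
up to logarithmic factors. This interval is empty unless $nT\gtrsim d^{20}$.

There are three obstacles to widening it. The PMI matrix is only approximately of low rank, and the resulting bias causes the upper bound in (1). When $nT\ll d^2$, most counts are zero and have no logarithm. Finally, overlapping windows and the latent process make the counts dependent, which complicates sharp rowwise perturbation bounds.

### 1.1 Our Contributions

Entrywise inference is well developed for linear low-rank models (Chen et al., 2019; Xia and Yuan, 2021). It has been extended to nonlinear latent space and factor models (Li et al., 2023; Tian, Sun and He, 2026; Huang and Gu, 2026). In those models the mean of an entry depends only on the parameters of its row and column. Here the softmax normalization makes it depend on every embedding. Duan, Ke and Wang (2019) and Stojanovic, Jedra and Proutiere (2023) give entrywise error bounds for transition counts of observed low-rank Markov chains. Fan (2026) proves normality of a single empirical PMI entry from independent pairs. To our knowledge, (1) remains the best available condition for entrywise inference in the present model.

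First, we prove asymptotic normality over a much larger range. The table omits logarithmic factors and refers to polylogarithmic $p$ and pairs of typical leverage.

| | Xu et al. (2025) | Theorem 3 |
|---|---|---|
| Smallest $nT$ | $d^{20}$ | $d$ |
| Lower bound on $\kappa^2$ | $d^{6}/\sqrt{nT}$ | $d^{3/2}/\sqrt{nT}$ |
| Upper bound on $\kappa^2$ | $d\,(nT)^{-1/4}$ | $d$ |
| Largest target entry | $O(d^{-5})$ | $O(1)$ |

Second, we give a consistent summary-level variance estimator throughout this range. The summary-level formula of Xu et al. is derived under global independence of the codes.

Lastly, we prove optimality. Below our threshold, up to logarithmic factors, even the full records cannot detect an exchange of two embeddings. Above it, and for small embeddings, suitable lag weights attain the optimal variance, including the constant.

Several ingredients are borrowed. Initialization by denoising and inverting a link follows Chatterjee (2015) and Ma, Ma and Yuan (2020). The factored iteration follows Tu et al. (2016), and the use of monotone estimating equations follows Juditsky and Nemirovski (2019). The rowwise analysis adapts the leave-one-out method (Abbe et al., 2020; Ma, Wang, Chi and Chen, 2020). The main new steps are a derivative bound for the effect of the softmax normalization and a leave-one-out construction that averages out all contexts of a code.

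### 1.2 Paper Organization

Section 2 presents the model and the procedure. Section 3 states the results, and Section 4 concludes. Proofs are in Supplementary Sections S1–S3.

## 2 Method

### 2.1 Notation

For a matrix $X$, let $X_j$ be its $j$th row, written as a column. We use $\|X\|$, $\|X\|_F$, $\|X\|_*$, $\|X\|_{\max}$ and $\|X\|_{2,\infty}=\max_j\|X_j\|$ for the operator, Frobenius, nuclear, maximum and row norms. Put $\operatorname{dist}(X,Y)=\min_O\|XO-Y\|_F$, over orthogonal $O$. Scalar functions act entrywise, $\circ$ is the entrywise product, and $\operatorname{sm}_j(g)=e^{g_j}/\sum_ke^{g_k}$. For a random vector, $\|Y\|_{(m)}=(\mathbb E\|Y\|^m)^{1/m}$.

Limits are taken as $d\to\infty$. Every parameter except the bound $B\ge1$ below may depend on $d$. Constants in $\lesssim$, $\asymp$ and $O(\cdot)$ may depend on $B$.

### 2.2 Generation of the Longitudinal Records

We use the model of Xu et al., rescaled by $\Theta=\mathbf V/\sqrt p$, $z_{i,t}=\sqrt p\,\boldsymbol c_{i,t}$ and $\rho=\sqrt\alpha$. Patients $i\in[n]$ are independent. Patient $i$ has the latent process
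$$
z_{i,1}\sim N(0,I_p),\qquad z_{i,t+1}=\rho z_{i,t}+\sqrt{1-\rho^2}\,\epsilon_{i,t+1},
$$
with independent $N(0,I_p)$ innovations. Given all latent vectors $z$, the codes $w_{i,1},\dots,w_{i,T_i}$ are independent, and
$$
\mathbb P(w_{i,t}=j\mid z)=\operatorname{sm}_j(\Theta z_{i,t}),\qquad j\in[d].
$$
The matrix $\Theta\in\mathbb R^{d\times p}$ is deterministic, has rank $p$, and has rows $\theta_j$. We take $p$ and $\alpha$ as known; Xu et al. set $\alpha=1-(\log d)/p^2$.

Let $\nu$ be the marginal distribution of a code. As in their paper, the embeddings are centered so that $\Theta^\top\nu=0$. The target is $G=\Theta\Theta^\top$, and $(w,w')$ is an edge when $G_{ww'}\ne0$.

### 2.3 Inferential Procedure through an Exact Estimating Equation

Choose a window size $q<\min_iT_i$ and nonnegative lag weights $\omega_1,\dots,\omega_q$ summing to one. Put $T=n^{-1}\sum_iT_i$, $N=n(T-q)$, and
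$$
\hat P=\frac1N\sum_{i=1}^n\sum_{t=1}^{T_i-q}Z_{i,t},\qquad
Z_{i,t}=\frac12\sum_{u=1}^q\omega_u\big(e_{w_{i,t}}e_{w_{i,t+u}}^\top+e_{w_{i,t+u}}e_{w_{i,t}}^\top\big).
$$
Let $\hat\nu=\hat P\mathbf 1$ and $\hat R_{jk}=\hat P_{jk}/(\hat\nu_j\hat\nu_k)$, with the convention $1/0=0$. Define
$$
\bar\rho=\sum_u\omega_u\rho^u,\qquad \psi(x)=\sum_u\omega_ue^{\rho^ux},\qquad \psi_2(x)=\sum_u\omega_u^2e^{\rho^ux}.
$$
For flat weights $\omega_u=1/q$, the matrix $\hat P$ is the normalized co-occurrence matrix of Xu et al., and their target $\alpha_p\mathbf V\mathbf V^\top$ equals $\bar\rho G$.

For a $d\times d$ matrix $K\succeq0$ and a lag $u$, let $g,g'$ be jointly Gaussian and centered, each with covariance $K$, and with cross-covariance $\rho^uK$. Put $\pi=\operatorname{sm}(g)$, $\pi'=\operatorname{sm}(g')$, and
$$
\nu(K)=\mathbb E\pi,\qquad R^{(u)}_{jk}(K)=\frac{\mathbb E\,\pi_j\pi'_k}{\nu_j(K)\nu_k(K)},\qquad R(K)=\sum_u\omega_uR^{(u)}(K).
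$$
The centered version of $K$ is $K^\circ=\Gamma K\Gamma^\top$, where $\Gamma=I-\mathbf 1\nu(K)^\top$. Define
$$
\mathcal B(K)=R(K)-\psi(K^\circ),\qquad \mathcal R(K)=\psi(K)+\mathcal B(K).
$$
Thus $\mathcal B$ is the part of $R(K)$ that the entrywise link $\psi$ misses. Since $G^\circ=G$, the matrix $\mathcal R(G)$ is exactly $R:=R(G)$, the population version of $\hat R$. We estimate $\Theta$ by solving
$$
\{\mathcal R(XX^\top)-\hat R\}X=0,\qquad X\in\mathbb R^{d\times p}. \tag{2}
$$

Put $\delta=\sqrt{d/N}$, $\tau=q+(1-\rho)^{-1}$ and $\lambda=\tau d\delta\log^2d$. Let $\operatorname{clip}$ project each row of a matrix onto the ball of radius $2B$.

**Algorithm 1.** *Input:* $\hat P$, $N$, $\omega$, $p$, $\rho$, and a bound $B$ on $\|\Theta\|_{2,\infty}$.

1. *Denoising.* Soft-threshold the singular values of $\hat R-\mathbf 1\mathbf 1^\top$ at $\lambda$ and add back $\mathbf 1\mathbf 1^\top$. Call the result $\tilde R$.
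2. *Initialization.* Set $X^{[0]}=0$. For $k=0,1,2,3$, truncate the entries of $\tilde R-\mathcal B(X^{[k]}X^{[k]\top})$ to $[\psi(-B^2),\psi(B^2)]$ and apply $\psi^{-1}$. Let $YY^\top$, with $Y\in\mathbb R^{d\times p}$, be nearest to the result in Frobenius norm. Set $X^{[k+1]}=\operatorname{clip}(Y)$.
3. *Refinement.* Let $\eta=\sigma_p(X^{[4]})^2/(\|X^{[4]}\|^4\log d)$, where $\sigma_p$ is the $p$th singular value. For $k\ge4$, set
$$X^{[k+1]}=\operatorname{clip}\big(X^{[k]}-\eta\{\mathcal R(X^{[k]}X^{[k]\top})-\hat R\}X^{[k]}\big).$$

*Output:* $\hat G=\lim_kX^{[k]}X^{[k]\top}=\hat\Theta\hat\Theta^\top$, or $\hat G=0$ if there is no limit.

#### 2.3.1 Variance Estimation without Patient-level Data

For an ordered pair $(w,w')$, define
$$
J_w=\sum_k\psi'(G_{wk})\theta_k\theta_k^\top,\qquad x=\Theta J_w^{-1}\theta_{w'},\qquad y=x-\nu\mathbf 1^\top x.
$$
Define $x',y'$ by exchanging $w$ and $w'$. Put
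$$
v_w(y)=\frac1{2N}\sum_k\frac{\psi_2(G_{wk})}{\nu_w\nu_k}\,y_k^2,\qquad
\sigma^2_{ww'}=(1+1_{w=w'})\{v_w(y)+v_{w'}(y')\}. \tag{3}
$$
The estimator $\hat\sigma_{ww'}$ replaces $(\Theta,\nu)$ by $(\hat\Theta,\hat\nu)$. It does not depend on the rotation of $\hat\Theta$. An edge is tested by comparing $\hat G_{ww'}/\hat\sigma_{ww'}$ with the standard normal distribution.

## 3 Theoretical Properties

After a rotation, write $\Theta=U\Sigma$, with $U^\top U=I_p$ and $\Sigma$ diagonal. Define
$$
s=\frac{\|\Theta\|}{\sqrt d},\qquad \xi=\frac{\sigma_p(\Theta)}{\|\Theta\|},\qquad \gamma=\sigma_p(\Theta)^2=\xi^2s^2d,\qquad \mu=\sqrt{d/p}\,\|U\|_{2,\infty}.
$$
The signal eigenvalue in (1) is $\kappa^2=\bar\rho ds^2$. Fix a pair $(w,w')$, and let $\ell=\|U_w\|^2+\|U_{w'}\|^2$ be its leverage. The secondary parameters are collected in
$$
L=\max\{\log d,\ p,\ q,\ \mu,\ \xi^{-1},\ (1-\rho)^{-1}\}.
$$
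We write $a\lessapprox b$ if $a\le L^Cb$ for all large $d$, with $C$ an absolute constant. Below, $a_0$ is a sufficiently large absolute constant. The exponents hidden in $\lessapprox$ do not depend on it.

**Assumption 1** (Scaling). $L^{a_0}\le\sqrt d$ and $\bar\rho\ge1/4$.

**Remark 1.** The dimension $p$ may grow like a small power of $d$. There are no separate conditions on $n$ or on the record lengths beyond $T_i>q$. One long record and many short records are both allowed.

**Assumption 2** (Bounded embeddings). $\|\Theta\|_{2,\infty}\le B$ and $s=o(\min\{\xi^2,q^{-1/2}\})$.

**Remark 2.** We have $p\xi^2s^2\le\|\Theta\|_F^2/d\le B^2$. Hence the second condition follows from the first when $q$ and $1/\xi$ are bounded and $p\to\infty$. Neither condition involves the sample size.

**Assumption 3** (Signal strength). $s^2\min\{1,\sqrt{d\ell}\}\ge L^{a_0}\delta$.

**Remark 3.** The average of $d\ell$ over pairs is $2p$. When $d\ell\ge1$ and $L$ is polylogarithmic, the condition reads $\kappa^2\ge d^{3/2}N^{-1/2}\,\mathrm{polylog}(d)$. For example, let the rows of $\Theta$ be $\pm e_1,\dots,\pm e_p$, each repeated equally often, with $p\asymp\log^2d$, $q$ fixed and $\alpha=1-(\log d)/p^2$. Then $s^2=1/p$, the nonzero entries of $G$ are $\pm1$, and all three assumptions hold for every $N\ge d\,\mathrm{polylog}(d)$.

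**Remark 4.** Assumptions 3.1–3.3 of Xu et al., with their fixed window, imply ours for every pair. They make $L$ polylogarithmic and give $\bar\rho\to1$, $\|G\|_{\max}\lesssim d^{-5}$, $s^2/\delta\gtrsim d^{9/2}$ and $\sqrt{d\ell}\gtrsim d^{-1/2}$.

Our first result shows that $\mathcal B$ varies slowly. Its Lipschitz constant is smaller than that of $X\mapsto XX^\top$ by a factor of order $s$.

**Lemma 1.** *Let $s\le1$ and fix $C_1$. If $X$ and $Y$ have row norms at most $2B$ and squared operator norms at most $C_1s^2d$, then*
$$
\|\mathcal B(XX^\top)-\mathcal B(YY^\top)\|_F\le C(B,C_1)\,s^2\sqrt d\,\|X-Y\|_F .
$$

The next result is a rowwise linear expansion. Let
$$
D=\operatorname{diag}(\nu),\qquad W=D^{-1}(\hat P-\mathbb E\hat P)D^{-1},\qquad r=W\nu,\qquad \varepsilon=\delta/s^2+d^{-1/2}.
$$

**Lemma 2.** *Under Assumptions 1–3, with probability tending to one, Algorithm 1 converges and its output has a factor $\hat\Theta$ that solves (2) and satisfies $\|\hat\Theta-\Theta\|_{2,\infty}\lessapprox\delta/s$. There are deterministic matrices $\tilde J_j$ with $\max_j\|\tilde J_j-J_j\|=o(\gamma)$ such that, for $j\in\{w,w'\}$,*
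$$
\hat\theta_j-\theta_j=\tilde J_j^{-1}\Theta^\top(W-r_jR)e_j+O_P(L^C\varepsilon\,\delta/s).
$$

We can now state the main theorem.

**Theorem 3.** *Under Assumptions 1–3,*
$$
\frac{\hat G_{ww'}-G_{ww'}}{\hat\sigma_{ww'}}\xrightarrow{d}N(0,1),\qquad
\frac{\hat\sigma_{ww'}}{\sigma_{ww'}}\xrightarrow{P}1,\qquad
\sigma_{ww'}^2\asymp\frac{\|\omega\|^2d^2\ell}{N}.
$$

The following lower bounds apply to procedures that see every patient's full record.

**Theorem 4.**

*(a) Suppose $\|\Theta\|_{2,\infty}\le B$ and $s^2\le L^{-4}\delta$. Obtain $\Theta'$ by exchanging any two rows of $\Theta$. The total variation distance between the laws of the records under $\Theta$ and $\Theta'$ tends to zero.*

*(b) Suppose Assumptions 1–3 hold, $w\ne w'$, and $(1-\alpha)\mu^2p\to0$. Put*
$$
\sigma_*^2=\frac{(1-\alpha)\,d^2\ell}{2\alpha\,nT}.
$$
*There is a line $\Theta_t$ through $\Theta_0=\Theta$, moving only rows $w$ and $w'$, with the following property. For the centered inner product $\vartheta(t)=(\Theta_t\Theta_t^\top)^\circ_{ww'}$, all estimators $\hat\vartheta$ satisfy*
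$$
\lim_{a\to\infty}\ \liminf_{d\to\infty}\ \sup_{|t|\le a\sigma_*}\frac{\mathbb E_t\{\hat\vartheta-\vartheta(t)\}^2}{\sigma_*^2}\ge c .
$$
*Here $c>0$ depends only on $B$. One may take $c=1$ if $\|\Theta\|_{2,\infty}\to0$.*

**Remark 5.** In the example of Remark 3, scaled down to satisfy (a), an exchange turns a pair with cosine zero into a pair with cosine one. No edge test can then have asymptotic power above its level. Thus the threshold $s^2\approx\delta$ is optimal up to a power of $L$. In the setting of (b), $\sigma_{ww'}\lessapprox\sigma_*$, so the standard error is also optimal up to a power of $L$.

**Corollary 5.** *In the setting of Theorem 4(b), suppose $\|\Theta\|_{2,\infty}\to0$, $\omega_u\propto\rho^u$, $q(1-\alpha)\to\infty$ and $q=o(T)$. Then $(\hat G_{ww'}-G_{ww'})/\sigma_*\xrightarrow{d}N(0,1)$.*

**Remark 6.** Under the assumptions of Xu et al., the choice $q=p^2$ with $\omega_u\propto\rho^u$ meets all these conditions. With a fixed window, their asymptotic variance is of order $d^2\ell/(nT)$. Corollary 5 reduces it by a factor of order $p^2/\log d$, still using a single pooled matrix.

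## 4 Conclusion

A pooled co-occurrence matrix supports valid edge tests down to the information-theoretic signal threshold, up to logarithmic factors, and at every larger sample size. For small embeddings, a geometrically weighted matrix loses no first-order efficiency relative to the full records.

Our estimator differs from truncated PMI in that it uses the Gaussian latent law explicitly. The theory treats the $2p$-dimensional Gaussian integrals in $\mathcal B$ as exact; in practice they would be computed by simulation. The results are asymptotic and concern one pair at a time, and we have not optimized $a_0$ or studied numerical performance. Simultaneous inference and the exact efficiency constant for embeddings of constant length remain open.

---

## S1 Properties of the Population Matrix

### S1.1 Additional Notation and Standard Results

Put $c_0=e^{-4B^2}/4$, so that $\psi'\ge c_0$ on $[-4B^2,4B^2]$. For a fixed constant $C_1$, let $\mathcal K$ be the convex set of $K\succeq0$ with $\max_kK_{kk}\le4B^2$ and $\|K\|\le C_1s^2d$. Constants in Section S1 may depend on $C_1$.

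Under Assumptions 1–3, $\varepsilon\le2L^{-a_0}$. Only finitely many exponents occur below, so we can choose $a_0$ such that $L^C\sqrt\varepsilon\to0$ for all of them. In particular, $\lambda=o(\gamma)$ and $\sqrt\delta\le s\sqrt\varepsilon$. We also use $\|\Theta\|_{2,\infty}\le\mu\sqrt p\,s\lessapprox s$ and $s^3d=o(\gamma)$.

Besides the Chernoff, Efron–Stein and bounded differences inequalities, we use the following results.

**(T1)** (Price, 1958.) If $g\sim N(0,K_t)$ and $F$ is smooth with bounded derivatives, then $\frac{d}{dt}\mathbb EF(g)=\frac12\mathbb E\langle\dot K_t,\nabla^2F(g)\rangle$.

**(T2)** (Pisier, 1986.) For standard Gaussian $z$, $\|F(z)-\mathbb EF(z)\|_{(m)}\le C_m\|\nabla F(z)\|_{(m)}$.

**(T3)** Let $S=\sum_tY_t$ be a sum of independent centered elements of a normed space with $\|Y_t\|\le2$. For $m\ge2$, $(\mathbb E\|S\|^m)^{1/m}\le Cm(\mathbb E\|S\|+2)$ (Ledoux and Talagrand, 1991, Theorem 6.20). For symmetric $d\times d$ matrices with the operator norm, $\mathbb E\|S\|\lesssim(\|\sum_t\mathbb EY_t^2\|\log d)^{1/2}+\log d$ (Tropp, 2015).

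**(T4)** (Chen and Shao, 2004, Theorem 2.6.) Suppose a centered $q$-dependent sequence $Y_t$ has a sum of variance $V$. The standardized sum is within $Cq^2V^{-3/2}\sum_t\mathbb E|Y_t|^3$ of $N(0,1)$ in Kolmogorov distance.

**(T5)** (Tu et al., 2016, Lemma 5.4.) For $Y\in\mathbb R^{d\times p}$, $\operatorname{dist}(Y,\Theta)\le2\|YY^\top-G\|_F/\sqrt\gamma$.

**(T6)** (van Trees; Gill and Levit, 1995.) In a smooth model with Fisher information $I(t)$,
$$\sup_{|t|\le a}\mathbb E_t\{\hat\vartheta-\vartheta(t)\}^2\ge\frac{\inf_{|t|\le a}\dot\vartheta(t)^2}{\sup_{|t|\le a}I(t)+10/a^2}.$$

### S1.2 Preliminary Results on the Softmax

In Sections S1.2 and S1.3, $K\in\mathcal K$, $\nu=\nu(K)$, $f_k=\pi_k/\nu_k$ and $f'_k=\pi'_k/\nu_k$.

**Lemma S1.** *For each fixed $m\ge2$, the following hold.*

*(a) $\nu_k\asymp1/d$, $\|f_k\|_{(m)}\lesssim1$, and $\|\pi\circ v\|_{(m)}\lesssim\|v\|/d$ for all $v$. If $\max_kK_{kk}\to0$, then $\max_k\|d\pi_k-1\|_{(m)}\to0$.*

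*(b) $\|M(\pi-\nu)\|_{(m)}\lesssim s\|M\|_F/\sqrt d$ for every matrix $M$ with $d$ columns.*

*(c) $\|\mathbb E[Y(f-\mathbf 1)]\|\lesssim s\sqrt d\,\|Y\|_{(2)}$ for every random scalar $Y$. In particular, each row of $R^{(u)}(K)-\mathbf 1\mathbf 1^\top$ has norm $O(s\sqrt d)$.*

*(d) $R^{(u)}_{jk}(K)=\exp(\rho^uK^\circ_{jk})+O(s)$.*

*Proof.* Write $K=XX^\top$, $g=Xz$ and $Z=d^{-1}\sum_ke^{g_k}$.

(a) Jensen's inequality gives $Z^b\le d^{-1}\sum_ke^{bg_k}$ for $b\ge1$ and for $b\le0$. Hence all fixed positive and negative moments of $Z$ and of $d\pi_k=e^{g_k}/Z$ are bounded. This gives the first two claims, and Minkowski's inequality gives the third. For the last claim, $e^{g_k}$ and $Z$ tend to one in every fixed moment, uniformly in $k$.

(b) The gradient of $v^\top\pi$ in $z$ is $X^\top\{\pi\circ v-(v^\top\pi)\pi\}$. Its norm is at most $\|X\|(\|\pi\circ v\|+\|v\|\|\pi\|^2)$. By (a) and (T2), $\|v^\top(\pi-\nu)\|_{(m)}\lesssim s\|v\|/\sqrt d$. Sum the squares over the rows of $M$ using Minkowski's inequality.

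(c) For a unit vector $v$, part (b) gives $\|v^\top(f-\mathbf 1)\|_{(2)}\lesssim s\sqrt d$. Apply Cauchy–Schwarz. The same holds for $f'$, and $R^{(u)}_{jk}-1=\mathbb Ef_j(f'_k-1)$.

(d) Since $\nabla Z=d^{-1}X^\top e^g$, (T2) gives $\|Z-\mathbb EZ\|_{(4)}\lesssim s$. Thus $\|d\pi_k-e^{g_k}/\mathbb EZ\|_{(2)}\lesssim s$. Dividing by the means gives $\|f_k-e^{g_k-K_{kk}/2}\|_{(2)}\lesssim s$, so $R^{(u)}_{jk}=e^{\rho^uK_{jk}}+O(s)$. Finally, $\|X^\top\nu\|\lesssim s$, so $\|K^\circ-K\|_{\max}\lesssim s$. ∎

### S1.3 Proof of Lemma 1

For symmetric $H$, let $h$ be its diagonal and put $b_j=\|H_j\|+\|H\|_F/\sqrt d$. Note that $\sum_jb_j^2\le4\|H\|_F^2$. Direct differentiation gives $\nabla_g\pi_j=\pi_j(e_j-\pi)$ and $\langle H,\nabla_g^2\pi_j\rangle=\pi_j\chi_j(\pi)$, where
$$
\chi_j(\pi)=H_{jj}-2H_j^\top\pi+2\pi^\top H\pi-h^\top\pi .
$$
By Lemma S1(a), $\|\chi_j(\pi)\|_{(4)}\lesssim|h_j|+(b_j+\|h\|)/\sqrt d$. Therefore
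$$
\sum_j\|\chi_j(\pi)\|_{(4)}^2\lesssim\|h\|^2+\|H\|_F^2/d. \tag{S1}
$$
A dot denotes the derivative in $K$ along $H$. By (T1), $\dot\nu_j=\frac12\mathbb E\pi_j\chi_j(\pi)$, so
$$
\|\dot\nu\|\lesssim d^{-1}\big(\|h\|+\|H\|_F/\sqrt d\big). \tag{S2}
$$

**Lemma S2.** *The derivative of $\mathcal B$ along segments of $\mathcal K$ is given by a linear map $H\mapsto\mathcal B'_K[H]$. For every symmetric $H$,*
$$
\|\mathcal B'_K[H]\|_F\lesssim s\|H\|_F+s^2\sqrt d\,\|h\|,\qquad
\|\mathcal B'_K[H]_j\|\lesssim s(b_j+\|h\|). \tag{S3}
$$
*The entries of the first and second derivatives of $\mathcal R$ are $O(\|H\|_{\max})$ and $O(\|H\|_{\max}^2)$, respectively.*

*Proof.* By (T1), the quotient rule and the exchangeability of $g,g'$,
$$
\dot R^{(u)}_{jk}=\rho^u\,\mathbb E\big[f_jf'_k(e_j-\pi)^\top H(e_k-\pi')\big]+\tfrac12(Q_{jk}+Q_{kj}), \tag{S4}
$$
where $Q_{jk}=\mathbb E[f_j(f'_k-R^{(u)}_{jk})\chi_j(\pi)]$. Also
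$$
\dot K^\circ=\Gamma H\Gamma^\top-v\mathbf 1^\top-\mathbf 1v^\top,\qquad v=\Gamma K\dot\nu .
$$
These formulas define $\mathcal B'_K[H]=\dot R-\psi'(K^\circ)\circ\dot K^\circ$ for all symmetric $H$. We bound three contributions.

*The first term of (S4).* Write $\pi^\top H\pi'-\nu^\top H\nu=\pi^\top H(\pi'-\nu)+(\pi-\nu)^\top H\nu$. By Lemma S1(a,b), its fixed moment norms are $O(s\|H\|_F/d)$, also when $\pi'=\pi$. Hence
$$
\big\|(e_j-\pi)^\top H(e_k-\pi')-(\Gamma H\Gamma^\top)_{jk}\big\|_{(2)}\lesssim s(b_j+b_k)/\sqrt d .
$$
Moreover, $|(\Gamma H\Gamma^\top)_{jk}|\lesssim|H_{jk}|+(b_j+b_k)/\sqrt d$. By Lemma S1(d), the $\omega$-average of the first term of (S4) is
$$
\psi'(K^\circ_{jk})(\Gamma H\Gamma^\top)_{jk}+O\big(s|H_{jk}|+s(b_j+b_k)/\sqrt d\big).
$$
The leading part cancels in $\mathcal B'_K[H]$, and the error satisfies (S3).

*The terms $Q$.* Since $\mathbb Ef_j(f'_k-R^{(u)}_{jk})=0$, we can write $Q_{jk}=\mathbb EY_j(f'_k-R^{(u)}_{jk})$ with $Y_j=f_j\{\chi_j(\pi)-\chi_j(\nu)\}$. The bounds above give $\|Y_j\|_{(2)}\lesssim s(b_j+\|h\|)/\sqrt d$. Cauchy–Schwarz and Lemma S1(c) give, respectively,
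$$
|Q_{jk}|\lesssim s(b_j+\|h\|)/\sqrt d,\qquad \|Q_j\|\lesssim s^2(b_j+\|h\|).
$$
For $Q+Q^\top$, the first inequality yields the row bound in (S3), and the second yields the Frobenius bound.

*The terms $v$.* We have $\|\Gamma\|\lesssim1$, and each row of $\Gamma K=(\Gamma X)X^\top$ has norm $O(s\sqrt d)$. By (S2),
$$
\|v\|\lesssim s^2\big(\|h\|+\|H\|_F/\sqrt d\big),\qquad \sqrt d\,|v_j|\lesssim s\big(\|h\|+\|H\|_F/\sqrt d\big).
$$
So $\psi'(K^\circ)\circ(v\mathbf 1^\top+\mathbf 1v^\top)$ satisfies (S3).

For the last assertion, use induction on $\partial_l\pi_j=\pi_j(1_{l=j}-\pi_l)$. The absolute values of all partial derivatives of $\pi_j$ of a fixed order sum to $O(\pi_j)$. By (T1), the $m$th derivatives of $d\nu_j$ and $d^2\mathbb E\pi_j\pi'_k$ are therefore $O(\|H\|_{\max}^m)$ for $m=1,2$. The product and chain rules give the same bounds for the entries of $R(K)$, $K^\circ$ and $\mathcal R(K)$. ∎

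To prove Lemma 1, integrate (S3) along $H=XX^\top-YY^\top$, using $\|H\|_F\lesssim s\sqrt d\,\|X-Y\|_F$ and $\|h\|\le4B\|X-Y\|_F$. ∎

## S2 Asymptotic Normality of the Estimator

### S2.1 Concentration of the Co-occurrence Matrix

We suppress the patient index and write $\pi_t=\operatorname{sm}(\Theta z_t)$. Window $t$ consists of the latent vectors and codes at positions $t,\dots,t+q$. Unless stated otherwise, $\sum_t$ runs over the $N$ windows.

Let $\varphi_t$ be a fixed square-integrable function of window $t$. For $t'>t+q$ in the same record, the Markov property expresses $\operatorname{Cov}(\varphi_t,\varphi_{t'})$ as the covariance of $\mathbb E[\varphi_t\mid z_{t+q}]$ and $\mathbb E[\varphi_{t'}\mid z_{t'}]$. A Hermite expansion bounds its absolute value by $\rho^{t'-t-q}\operatorname{Var}\varphi_t$. Hence
$$
\operatorname{Var}\Big(N^{-1}\sum_t\varphi_t\Big)\lesssim\frac\tau N\,\mathbb E\varphi_1^2. \tag{S5}
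$$
The same argument applies to an average over all $nT$ positions. Every pair of codes has probability $O(d^{-2})$ at each lag, so (S5) gives
$$
\|\langle M,W\rangle\|_{(2)}\lessapprox\sqrt d\,\delta\,\|M\|_F\qquad\text{for deterministic }M. \tag{S6}
$$

Since $\hat\nu_k=\nu_k(1+r_k)$, the error $E=\hat R-R$ and its linear part $E_1$ are
$$
E=\Lambda(R+W)\Lambda-R,\qquad E_1=W-\operatorname{diag}(r)R-R\operatorname{diag}(r),
$$
where $\Lambda=\operatorname{diag}(\mathbf 1+r)^{-1}$.

For a code $j$, let $\mathcal I_j$ be the set of positions that do not carry $j$ but lie within distance $q$ of an occurrence of $j$ in the same record. Let $\mathcal F_j$ be generated by $z$, the positions of $j$, and the codes outside $\mathcal I_j$. Given $\mathcal F_j$, the codes in $\mathcal I_j$ are independent, with laws $\pi_t$ conditioned to avoid $j$. Put
$$W^{\langle j\rangle}=\mathbb E[W\mid\mathcal F_j],$$
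and define $r^{\langle j\rangle}$, $\Lambda^{\langle j\rangle}$ and $E^{\langle j\rangle}$ from it by the formulas above.

**Lemma S3.** *For each $j$, let $Y^{\langle j\rangle}$ be an $\mathcal F_j$-measurable matrix with $d$ rows. With probability tending to one, simultaneously for all $j$:*

*(a) $\|E\|\le\lambda$ and $\|E^{\langle j\rangle}\|\le\lambda$;*

*(b) $\|(E-E^{\langle j\rangle})Y^{\langle j\rangle}\|_F+\|e_j^\top EY^{\langle j\rangle}\|\lessapprox d\delta\,\|Y^{\langle j\rangle}\|_{2,\infty}$;*

*(c) $\|(E-E_1)\Theta\|_{2,\infty}\lessapprox d\delta^2s$.*

*Proof.* **Step 1: the latent process.** Put $\bar W=\mathbb E[W\mid z]$ and
$$
\varphi_{t,j}=\sum_u\omega_u\big\{\pi_{t,j}(\pi_{t+u,j}+4\|\pi_{t+u}\|^2)+\pi_{t+u,j}(\pi_{t,j}+4\|\pi_t\|^2)\big\}.
$$
With probability tending to one,
$$
\|\bar W\|_F^2\le\tau d\delta^2\log d,\qquad
\max_j\sum_{\text{positions }t}\pi_{t,j}\lesssim\frac{nT}d,\qquad
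\max_j\sum_t\varphi_{t,j}\lesssim\frac N{d^2}. \tag{S7}
$$
Indeed, (S5) gives $\mathbb E\bar W_{kl}^2\lesssim\tau/N$, so the first bound follows from Markov's inequality. Also $\|\pi_{t,j}\|_{(2)}\lesssim d^{-1}$ and $\|\varphi_{t,j}\|_{(2)}\lesssim d^{-2}$. By (S5), Chebyshev's inequality and a union bound, the other two fail with probability $O(d\tau/N)=o(1)$.

From now on, condition on a value of $z$ satisfying (S7). Then $\mathbb E[\hat\nu\mid z]=D(\mathbf 1+\bar W\nu)\le2\nu$. By the Chernoff bound, $\max_j|\mathcal I_j|\lessapprox N/d$ with probability tending to one.

**Step 2: operator norms.** Split the windows into $q+1$ classes according to $t$ modulo $q+1$. The $Z_t$ in each class are independent. Each $Z_t$ is symmetric, with nonnegative entries summing to one. By Cauchy–Schwarz, $Z_t^2\preceq\operatorname{diag}(Z_t\mathbf 1)$, so the matrix variance of each class is $O(N/d)$. The same variance bound holds for the matrices $\operatorname{diag}(Z_t\mathbf 1)$.

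Apply (T3) to both families with $m=\lceil\log d\rceil$, and sum over the classes. The conditional $m$th moment norm of
$$\|W-\bar W\|+d\|(W-\bar W)\nu\|_\infty$$
is $O(qd\delta\log^{3/2}d)$. By Jensen's inequality, the same is true with $W^{\langle j\rangle}$ in place of $W$. A variable exceeds $e^3$ times its $m$th moment norm with probability at most $d^{-3}$. Together with (S7), a union bound gives
$$
\|W\|+d\|r\|_\infty=o(\lambda),\qquad \max_j\big(\|W^{\langle j\rangle}\|+d\|r^{\langle j\rangle}\|_\infty\big)=o(\lambda). \tag{S8}
$$
Since $\|R\|\lesssim d$, this proves (a).

**Step 3: row $j$ after averaging.** Let $\phi_t=\mathbb E[e_{w_t}\mid z,1_{w_t=j}]$. Then
$$
\zeta_t:=\mathbb E[Z_te_j\mid\mathcal F_j]=\frac12\sum_u\omega_u\big(1_{w_t=j}\,\phi_{t+u}+1_{w_{t+u}=j}\,\phi_t\big).
$$
These vectors are independent within each class, and $\|\zeta_t\|_1\le1$. Considering $\pi_{t,j}\le1/2$ and $\pi_{t,j}>1/2$ separately gives $\mathbb E[\|\phi_t\|^2\mid z]\le\pi_{t,j}+4\|\pi_t\|^2$. By convexity, $\mathbb E[\|\zeta_t\|^2\mid z]\le\varphi_{t,j}$.

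The centered sum over a class therefore has expected $\ell_1$ norm at most $(d\sum_t\varphi_{t,j})^{1/2}\lesssim\sqrt{N/d}$. Apply (T3) in $\ell_1$ as in Step 2, and use $\|\bar We_j\|_1\le\sqrt d\,\|\bar W\|_F$. With (S8), this gives, for all $j$,
$$
\|W^{\langle j\rangle}e_j\|_1+\|E^{\langle j\rangle}e_j\|_1\lessapprox d\delta. \tag{S9}
$$

**Step 4: the effect of averaging.** Condition on $\mathcal F_j$, and let $Y$ be $\mathcal F_j$-measurable. Changing one code changes $\hat P$ by at most $4/N$ in entrywise $\ell_1$ norm. It thus changes $WY$ by $O(d^2\|Y\|_{2,\infty}/N)$ in Frobenius norm. The Efron–Stein inequality bounds the mean of $\|(W-W^{\langle j\rangle})Y\|_F$, and the bounded differences inequality bounds its deviation. With conditional probability at least $1-d^{-3}$,
$$
\|(W-W^{\langle j\rangle})Y\|_F\lesssim\frac{d^2}N\sqrt{|\mathcal I_j|\log d}\,\|Y\|_{2,\infty}\lessapprox d\delta\,\|Y\|_{2,\infty}. \tag{S10}
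$$
We use (S10) for a bounded number of choices of $Y$ for each $j$. The choice $Y=\nu$ gives $\|\Lambda-\Lambda^{\langle j\rangle}\|_F\lesssim\|r-r^{\langle j\rangle}\|\lessapprox\delta$. Now write
$$
E-E^{\langle j\rangle}=(\Lambda-\Lambda^{\langle j\rangle})(R+W)\Lambda+\Lambda^{\langle j\rangle}(R+W)(\Lambda-\Lambda^{\langle j\rangle})+\Lambda^{\langle j\rangle}(W-W^{\langle j\rangle})\Lambda^{\langle j\rangle}.
$$
The symmetric matrix $R+W=D^{-1}\hat PD^{-1}$ is nonnegative with row sums $O(d)$, so its operator norm is also $O(d)$. After multiplication by $Y$, the first two terms have Frobenius norm $\lessapprox d\delta\|Y\|_{2,\infty}$. So does the third, by (S10) applied to $\Lambda^{\langle j\rangle}Y$. Adding (S9) proves (b).

**Step 5: linearization.** The definition of $E$ gives
$$
e_j^\top(E-E_1)=e_j^\top\big\{-r_jE+R(\Lambda-I+\operatorname{diag}r)+W(\Lambda^{\langle j\rangle}-I)+W(\Lambda-\Lambda^{\langle j\rangle})\big\}.
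$$
After multiplication by $\Theta$, each of the four terms has norm $\lessapprox d\delta^2s$. For the first, use $\|r\|_\infty\lessapprox\delta$ and (b) with $Y=\Theta$. For the second, the diagonal factor has entries $O(\|r\|_\infty^2)$. For the third, use (S9) and (S10) with $Y=(\Lambda^{\langle j\rangle}-I)\Theta$. The fourth is at most $\|W\|\,\|\Lambda-\Lambda^{\langle j\rangle}\|_F\|\Theta\|_{2,\infty}$. ∎

### S2.2 Local Structure of the Estimating Equation

In this subsection, $E$ is any symmetric matrix with $\|E\|\le\lambda$. Define
$$
F_E(X)=\{\mathcal R(XX^\top)-R-E\}X,\qquad A(X)=\Theta^\top X-X^\top\Theta,\qquad \tilde F_E(X)=F_E(X)+\Theta A(X).
$$
The added term fixes the rotation and is used only in the proof. For a deterministic sequence $\varsigma\to0$, let
$$\mathcal N=\{X:\|X\|_{2,\infty}\le2B,\ \|X-\Theta\|_F\le\varsigma\xi^2s\sqrt d\}.$$

**Lemma S4.** *For $X,Y\in\mathcal N$ and $\Delta=X-Y$, we have $\|F_E(X)-F_E(Y)\|_F\lesssim s^2d\|\Delta\|_F$ and*
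$$
\langle F_E(X)-F_E(Y),\Delta\rangle\ge\tfrac12c_0\gamma\|\Delta\|_F^2-\tfrac14c_0\|A(\Delta)\|_F^2, \tag{S11}
$$
$$
\langle\tilde F_E(X)-\tilde F_E(Y),\Delta\rangle\ge\tfrac12c_0\gamma\|\Delta\|_F^2. \tag{S12}
$$

*Proof.* Put $S_X=\mathcal R(XX^\top)-R-E$, $\bar X=(X+Y)/2$ and $H=XX^\top-YY^\top=\Delta\bar X^\top+\bar X\Delta^\top$. Then
$$
F_E(X)-F_E(Y)=(S_X-S_Y)\bar X+\tfrac12(S_X+S_Y)\Delta .
$$
By Lemma 1 and the boundedness of $\psi'$, $\|S_X-S_Y\|_F\lesssim s\sqrt d\|\Delta\|_F$. Comparing with $S_\Theta=-E$ gives $\|S_X\|+\|S_Y\|=o(\gamma)$. This proves the Lipschitz bound.

In the inner product with $\Delta$, the $\psi$ part of $S_X-S_Y$ contributes
$$\tfrac12\langle\psi(XX^\top)-\psi(YY^\top),H\rangle\ge\tfrac12c_0\|H\|_F^2.$$
By Lemma 1, the $\mathcal B$ part contributes $O(s^3d)\|\Delta\|_F^2=o(\gamma)\|\Delta\|_F^2$. Replacing $\bar X$ by $\Theta$ changes $\|H\|_F^2$ by $o(\gamma)\|\Delta\|_F^2$, and
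$$
\|\Delta\Theta^\top+\Theta\Delta^\top\|_F^2=2\|\Delta\Theta^\top\|_F^2+2\operatorname{tr}\{(\Theta^\top\Delta)^2\}\ge2\gamma\|\Delta\|_F^2-\tfrac12\|A(\Delta)\|_F^2 .
$$
This proves (S11). Adding $\langle\Theta A(\Delta),\Delta\rangle=\frac12\|A(\Delta)\|_F^2$ proves (S12). ∎

Define the deterministic linear map
$$
\mathcal J\Delta=\{\psi'(G)\circ H_0+\mathcal B'_G[H_0]\}\Theta+\Theta A(\Delta),\qquad H_0=\Delta\Theta^\top+\Theta\Delta^\top .
$$
Let $X=\Theta+\Delta$ with $\|\Delta\|_{2,\infty}\le\sqrt\delta$. Then $XX^\top-G=H_0+\Delta\Delta^\top$, $\|H_0\|_{\max}\lessapprox s\|\Delta\|_{2,\infty}$ and $\|X\|_{2,\infty}\lessapprox s$. Taylor's theorem and the entrywise bounds of Lemma S2 give
$$
\|\tilde F_E(X)-\mathcal J\Delta+EX\|_{2,\infty}\lessapprox ds\|\Delta\|_{2,\infty}^2. \tag{S13}
$$
Letting $X\to Y=\Theta$ in (S12), with $E=0$, shows that $\|\mathcal J^{-1}\|\le2/(c_0\gamma)$ for the Frobenius norm.

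The map $\mathcal J$ is nearly block diagonal. Indeed,
$$
(\mathcal J\Delta)_j-J_j\Delta_j=\sum_k\psi'(G_{jk})\theta_k\Delta_k^\top\theta_j+\Theta^\top\mathcal B'_G[H_0]_j+A(\Delta)^\top\theta_j .
$$
The first and third terms are $O(\|\Theta\|\|\theta_j\|\|\Delta\|_F)$. For $H_0$, we have $b_j+\|h\|\lesssim s\sqrt d\|\Delta_j\|+\|\Delta\|_F$. By (S3), the whole expression has norm at most $Cs^3d\|\Delta_j\|+L^Cs^2\sqrt d\|\Delta\|_F$. Apply this separately to matrices supported on row $j$ and to matrices vanishing on row $j$. We obtain
$$
(\mathcal J\Delta)_j=\tilde J_j\Delta_j+\mathcal T_j\Delta,\qquad \max_j\|\tilde J_j-J_j\|=o(\gamma),\qquad \|\mathcal T_j\Delta\|\lessapprox s^2\sqrt d\,\|\Delta\|_F, \tag{S14}
$$
with $\tilde J_j$ and $\mathcal T_j$ deterministic. Note that $J_j\succeq c_0\gamma I$.

### S2.3 Proof of Lemma 2

**Step 1: a constrained solution.** Let $\mathcal C=\{X:\|X-\Theta\|_{2,\infty}\le\sqrt\delta\}$. This convex set lies in $\mathcal N$ if $\varsigma\to0$ slowly enough. When $\|E\|\le\lambda$, the map $\tilde F_E$ is Lipschitz and strongly monotone on $\mathcal C$. Its projected iteration with a small step is therefore a contraction. So there is a unique $X=\Phi(E)\in\mathcal C$ with
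$$
\langle\tilde F_E(X),Y-X\rangle\ge0\qquad\text{for all }Y\in\mathcal C. \tag{S15}
$$
Clearly $\Phi(0)=\Theta$. Adding the inequalities (S15) for two such matrices $E,E'$ and using (S12) gives
$$
\|\Phi(E)-\Phi(E')\|_F\le\frac2{c_0\gamma}\|(E-E')\Phi(E')\|_F. \tag{S16}
$$
Set $\Phi(E)=\Theta$ when $\|E\|>\lambda$.

Now take $E=\hat R-R$, $X=\Phi(E)=\Theta+\Delta$ and $X^{\langle j\rangle}=\Phi(E^{\langle j\rangle})$. The last matrix is $\mathcal F_j$-measurable. Work on the event of Lemma S3 for the families $\Theta$, $X^{\langle j\rangle}$ and $X^{\langle j\rangle}-\Theta$. By (S16),
$$
\|\Delta\|_F\lessapprox\sqrt d\,\delta/s,\qquad \|X-X^{\langle j\rangle}\|_F\lessapprox\delta/s .
$$
It follows that
$$
\|e_j^\top E\Delta\|\le\|E\|\|X-X^{\langle j\rangle}\|_F+\|e_j^\top E(X^{\langle j\rangle}-\Theta)\|\lessapprox d\delta\big(\delta/s+\|\Delta\|_{2,\infty}\big). \tag{S17}
$$
Together with Lemma S3(b) for $\Theta$, this gives $\|EX\|_{2,\infty}\lessapprox d\delta s$.

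**Step 2: the constraint is inactive.** In (S15), let $Y$ be $X$ with row $j$ replaced by $\theta_j$. Then $\langle\tilde F_E(X)_j,\Delta_j\rangle\le0$. By (S13) and (S14),
$$
\tfrac12c_0\gamma\|\Delta_j\|\le\|\mathcal T_j\Delta\|+\|(EX)_j\|+L^Cds\delta\lessapprox d\delta s .
$$
Thus $\|\Delta\|_{2,\infty}\le L^C\delta/s<\sqrt\delta$. So $X$ is interior to $\mathcal C$, and $\tilde F_E(X)=0$.

The matrix $X^\top F_E(X)$ is symmetric and $A=A(X)$ is antisymmetric. Hence
$$
0=\langle\tilde F_E(X),XA\rangle=\langle\Theta A,XA\rangle\ge(\gamma-\|\Theta\|\|\Delta\|)\|A\|_F^2 .
$$
Since $\|\Theta\|\|\Delta\|=o(\gamma)$, we get $A=0$. Therefore $X$ solves (2).

**Step 3: the expansion.** By (S13), (S17) and Lemma S3(c),
$$\mathcal J\Delta=E_1\Theta+Q,\qquad \|Q\|_{2,\infty}\lessapprox d\delta^2/s.$$
Row $j$ of this equation reads
$$
\tilde J_j\Delta_j=\Theta^\top(W-r_jR)e_j-\sum_kR_{jk}r_k\theta_k-\mathcal T_j\mathcal J^{-1}(E_1\Theta)+\big(Q_j-\mathcal T_j\mathcal J^{-1}Q\big).
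$$
Since $\|\mathcal T_j\mathcal J^{-1}\|\lessapprox d^{-1/2}$, the last bracket is $\lessapprox d\delta^2/s$.

Each coordinate of the two middle terms has the form $\langle M,W\rangle$, with $M$ deterministic and $\|M\|_F\lessapprox s$. For coordinate $l$ of the first, $M=(R_j\circ\Theta e_l)\nu^\top$. For the second, use that the linear map $W\mapsto E_1$ has norm $O(1)$ for the Frobenius norm. By (S6), both terms are $O_P(L^C\sqrt d\,\delta s)$. Multiplying by $\tilde J_j^{-1}$ gives the claimed expansion for $X$.

It remains to show that Algorithm 1 outputs $XX^\top$.

**Step 4: the initialization.** Soft thresholding minimizes $\frac12\|\hat R-\mathbf 1\mathbf 1^\top-M\|_F^2+\lambda\|M\|_*$. Comparing the minimizer with $M=R-\mathbf 1\mathbf 1^\top$ and using $\|E\|\le\lambda$ gives
$$\varrho_*^2:=\|\tilde R-R\|_F^2\le4\lambda\|R-\mathbf 1\mathbf 1^\top\|_*.$$
We have $R-\mathbf 1\mathbf 1^\top=\sum_u\omega_u\mathbb E(f-\mathbf 1)(f'-\mathbf 1)^\top$, so the nuclear norm is at most $\sum_k\operatorname{Var}f_k$. This is $\lessapprox ds^2$ by (T2), because $\|\nabla_zf_k\|\le2f_k\|\Theta\|_{2,\infty}$. Hence $\varrho_*\le L^C\sqrt\varepsilon\,s^2d=o(\xi^3s^2d)$.

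Put $\varrho_k=\varrho_*+\|\mathcal B(X^{[k]}X^{[k]\top})-\mathcal B(G)\|_F$. Since $R-\mathcal B(G)=\psi(G)$, the matrix obtained after applying $\psi^{-1}$ is within $\varrho_k/c_0$ of $G$. So $\|YY^\top-G\|_F\le2\varrho_k/c_0$. Clipping increases neither the distance to $\Theta$ nor the operator norm. By (T5),
$$
\operatorname{dist}(X^{[k+1]},\Theta)\lesssim\varrho_k/\sqrt\gamma,\qquad \|X^{[k+1]}\|^2\le s^2d+2\varrho_k/c_0 .
$$
Lemma 1 with $C_1=1$ and $\|\Theta\|_F\le B\sqrt d$ gives $\varrho_0\le C_0s^2d$ for a constant $C_0$. As long as $\varrho_k\le C_0s^2d$, Lemma 1 with $C_1=1+2C_0/c_0$ gives
$$\varrho_{k+1}\le\varrho_*+C(s/\xi)\varrho_k.$$
Since $s/\xi=o(\xi)$, the bound $\varrho_k\le C_0s^2d$ persists and $\varrho_3=o(\xi^3s^2d)$. Thus $\operatorname{dist}(X^{[4]},\Theta)=o(\xi^2s\sqrt d)$.

**Step 5: the refinement.** Choose $\varsigma\to0$ so slowly that $\operatorname{dist}(X^{[4]},\Theta)+2\sqrt{d\delta}\le\varsigma\xi^2s\sqrt d$. Suppose inductively that $\operatorname{dist}(X^{[k]},X)\le\operatorname{dist}(X^{[4]},X)$. The update commutes with rotations, so we may assume that $X^{[k]}$ is optimally aligned with $X$. Then $X^{[k]}\in\mathcal N$, and $X^\top\Delta'$ is symmetric for $\Delta'=X^{[k]}-X$. Hence
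$$\|A(\Delta')\|_F\le2\|X-\Theta\|\|\Delta'\|_F=o(\sqrt\gamma)\|\Delta'\|_F.$$
We have $F_E(X)=0$, $\operatorname{clip}(X)=X$ and $\eta\sim\gamma/(s^4d^2\log d)$. Lemma S4 gives
$$
\operatorname{dist}(X^{[k+1]},X)^2\le\big(1-\tfrac12\eta c_0\gamma+C\eta^2s^4d^2\big)\|\Delta'\|_F^2\le\Big(1-\frac{c\,\xi^4}{\log d}\Big)\operatorname{dist}(X^{[k]},X)^2 .
$$
The induction continues, and $X^{[k]}X^{[k]\top}\to XX^\top$ geometrically. Take $\hat\Theta=X$. ∎

### S2.4 Asymptotic Normality of the Leading Term

**Lemma S5.** *Let $y,y'$ be deterministic, with $y=y'$ if $w=w'$, and put $b=(\|y\|^2+\|y'\|^2)^{1/2}>0$. Suppose that*
$$\|y\|_\infty+\|y'\|_\infty\lessapprox b/\sqrt d,\qquad |\mathbf 1^\top y|+|\mathbf 1^\top y'|\lesssim s\sqrt d\,b.$$
*Let $S=e_w^\top Wy+e_{w'}^\top Wy'$ and $\sigma^2=(1+1_{w=w'})\{v_w(y)+v_{w'}(y')\}$. Then $S/\sigma\xrightarrow{d}N(0,1)$.*

*Proof.* Rescale so that $b=d^{-3/2}$. Then $\sigma^2\asymp\|\omega\|^2/(Nd)$, and $\|\omega\|^2\ge1/q$. We have $S=\langle M,\hat P-\mathbb E\hat P\rangle$, where
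$$
M=\tfrac12D^{-1}\big(e_wy^\top+ye_w^\top+e_{w'}y'^\top+y'e_{w'}^\top\big)D^{-1}.
$$
This matrix is supported on rows and columns $w,w'$. It satisfies $\|M\|_{\max}\lessapprox1$, $\|M\|_F^2\lesssim d$ and $\|M\nu\|\lesssim s+d^{-1/2}$. By Lemma S1(a,b) and Assumption 2, for any two positions $t,t'$,
$$
\mathbb E\sum_k\pi_{t,k}(M\pi_{t'})_k^2\lesssim\frac{\|M\nu\|^2+s^2\|M\|_F^2/d}{d}\lesssim\frac{s^2+d^{-1}}d=o\Big(\frac{\|\omega\|^2}d\Big). \tag{S18}
$$
Put $\mathring e_t=e_{w_t}-\pi_t$, and write $S=S_0+S_1+S_2$ according to the degree in these variables.

*Degree zero.* Here $S_0=e_w^\top\bar Wy+e_{w'}^\top\bar Wy'$. Its $\|\cdot\|_{(2)}$ norm is at most $C\sqrt{\tau/N}(\|y\|_1+\|y'\|_1)\lesssim\sqrt{\tau/N}/d=o(\sigma)$.

*Degree one.* Here $S_1=N^{-1}\sum_{t,t'}c_{tt'}\mathring e_t^\top M\pi_{t'}$, with the sum over positions. The pair weights satisfy $c_{tt'}\ge0$, $\sum_{t'}c_{tt'}\le2$ and $\sum_{t,t'}c_{tt'}=2N$. Given $z$, the $\mathring e_t$ are independent and centered. Cauchy–Schwarz in $t'$ and (S18) give $\mathbb ES_1^2=o(\sigma^2)$.

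*Degree two.* Here $S_2=N^{-1}\sum_tY_t$, with $Y_t=\sum_u\omega_u\mathring e_t^\top M\mathring e_{t+u}$. Given $z$, terms for distinct pairs of positions are uncorrelated. So
$$V:=\operatorname{Var}\Big(\sum_tY_t\Bigm|z\Big)=\sum_t\sum_u\omega_u^2V_{t,u},$$
where, with $\pi=\pi_t$ and $\pi'=\pi_{t+u}$,
$$
V_{t,u}=\sum_{k,l}\pi_k\pi'_lM_{kl}^2-\sum_k\pi_k(M\pi')_k^2-\sum_l\pi'_l(M\pi)_l^2+(\pi^\top M\pi')^2 .
$$
The last three terms have mean $o(1/d)$, by (S18) and Jensen's inequality. By Lemma S1(d), the first has mean $(1+O(s))\sum_{k,l}\nu_k\nu_le^{\rho^uG_{kl}}M_{kl}^2$. The terms with both indices in $\{w,w'\}$ contribute only $O(L^C/d^2)$. Comparison with (3) gives $\mathbb EV\sim N^2\sigma^2$.

Moreover, $0\le V_{t,u}\le\|M\|_{\max}^2(\pi_w+\pi_{w'}+\pi'_w+\pi'_{w'})$, so $\|V_{t,u}\|_{(2)}\lessapprox1/d$. By (S5), $V/(N^2\sigma^2)\to1$ in probability.

Given $z$, the $Y_t$ are centered and $q$-dependent, and $|Y_t|\le4\|M\|_{\max}$. Also $\sum_t\mathbb E[Y_t^2\mid z]=V$. The error in (T4) is therefore at most $L^CV^{-1/2}=O_P(L^{C'}\delta)=o_P(1)$. Integrating over $z$ and applying Slutsky's theorem completes the proof. ∎

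### S2.5 Proof of Theorem 3

Let $\Psi_w=\operatorname{diag}(\psi'(G_{wk}))_{k\in[d]}$. The vector $x$ of Section 2.3.1 equals $U(U^\top\Psi_wU)^{-1}U_{w'}$, so $\|x\|\asymp\|U_{w'}\|$. Since $x\perp\nu$,
$$\|y\|^2=\|x\|^2+\|\nu\|^2(\mathbf 1^\top x)^2\asymp\|x\|^2.$$
The same holds for $y'$. This proves $\sigma_{ww'}\asymp\|\omega\|\delta\sqrt{d\ell}$, which is the stated order.

Put $\tilde x=\Theta\tilde J_w^{-\top}\theta_{w'}$ and $\tilde y=\tilde x-\nu R_w^\top\tilde x$. Define $\tilde y'$ symmetrically. We have $\|\theta_w\|+\|\theta_{w'}\|\lesssim s\sqrt{d\ell}$, so Lemma 2 gives
$$
\hat G_{ww'}-G_{ww'}=e_w^\top W\tilde y+e_{w'}^\top W\tilde y'+O_P\big(L^C\{\varepsilon\delta\sqrt{d\ell}+\delta^2/s^2\}\big).
$$
By Assumptions 1 and 3, the remainder is $o_P(\sigma_{ww'})$.

By (S14), $\Sigma^{-1}\tilde J_w\Sigma^{-1}=U^\top\Psi_wU+o(1)$ in operator norm. Hence $\|\tilde x-x\|=o(\sqrt\ell)$. Lemma S1(c) gives $\|R_w-\mathbf 1\|\lesssim s\sqrt d$, and $\tilde x$ lies in the range of $U$. Therefore
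$$
\|\tilde y-y\|=o(\sqrt\ell),\qquad |\mathbf 1^\top\tilde y|=|(\mathbf 1-R_w)^\top\tilde x|\lesssim s\sqrt{d\ell},\qquad \|\tilde y\|_\infty\lessapprox\sqrt{\ell/d}.
$$
The same bounds hold for $\tilde y'$. So Lemma S5 applies to $(\tilde y,\tilde y')$, with variance $(1+o(1))\sigma_{ww'}^2$. This proves that $(\hat G_{ww'}-G_{ww'})/\sigma_{ww'}\xrightarrow{d}N(0,1)$.

Finally, Lemma 2 and (S8) give, with probability tending to one,
$$
\|\hat G-G\|_{\max}+\max_k|\hat\nu_k/\nu_k-1|\lessapprox\delta,\qquad \|\hat J_w-J_w\|\lessapprox d\delta .
$$
Replacing the three factors of $\hat x=\hat\Theta\hat J_w^{-1}\hat\theta_{w'}$ one at a time yields
$$\|\hat x-x\|\le L^C(\delta/s^2)(\sqrt\ell+d^{-1/2})=o(\sqrt\ell).$$
Thus $\|\hat y-y\|+\|\hat y'-y'\|=o(\sqrt\ell)$. The coefficients in (3) have uniformly vanishing relative error, so $\hat\sigma_{ww'}/\sigma_{ww'}\to1$ in probability. ∎

## S3 Lower Bounds and Efficiency

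### S3.1 Fisher Information of the Full Records

The law of the records depends on the embeddings only through their Gram matrix $K$, and it is defined for every $K\succeq0$.

**Lemma S6.** *Consider a smooth path of matrices $K\succeq0$ with diagonal entries at most $4B^2$. Let $H$ be its derivative, $h$ the diagonal of $H$, and $\beta=d^2\max_k\mathbb E\pi_k^2$. The Fisher information of the full records satisfies*
$$
I\le\frac{nT}{d^2}\Big\{\frac{\beta\alpha}{1-\alpha}\|H\|_F^2+C\big(\|H\|_F^2+d\|h\|^2\big)\Big\}.
$$
*Here $\beta\lesssim1$, and $\beta\to1$ if $\max_kK_{kk}\to0$.*

*Proof.* The likelihood of one record is $\mathbb E\prod_t\operatorname{sm}_{w_t}(g_t)$, where $\operatorname{Cov}(g_t,g_{t'})=\rho^{|t-t'|}K$ and $t$ runs over positions. Write $\pi_t=\operatorname{sm}(g_t)$ and $\mathring e_t=e_{w_t}-\pi_t$. By (T1), the score is the conditional expectation, given the codes, of
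$$
\mathsf S=\frac12\sum_t\chi_{w_t}(\pi_t)+\sum_{t<t'}\rho^{t'-t}\,\mathring e_t^\top H\mathring e_{t'} .
$$
So the information in the record is at most $\mathbb E\mathsf S^2$.

Differentiating $\sum_k\pi_k=1$ twice gives $\sum_k\pi_k\chi_k(\pi)=0$. Given $(g_t)$, all terms of $\mathsf S$ are therefore centered and uncorrelated. By (S1),
$$\mathbb E\chi_{w_t}(\pi_t)^2\lesssim\|h\|^2/d+\|H\|_F^2/d^2.$$
Also $\mathbb E(\mathring e_t^\top H\mathring e_{t'})^2\le\mathbb EH_{w_tw_{t'}}^2\le\beta\|H\|_F^2/d^2$. Sum over positions and patients, using $\sum_{u\ge1}\rho^{2u}=\alpha/(1-\alpha)$.

The claims about $\beta$ follow from Lemma S1(a). That part of the lemma, and (S1), use only the bound on the diagonal of $K$. ∎

### S3.2 Proof of Theorem 4

(a) Join $G$ to $G'=\Theta'\Theta'^\top$ by a segment. The matrix $H=G'-G$ is supported on two rows and columns, and $\|\Theta\|_{2,\infty}^2\le L^3s^2$. Hence $\|H\|_F^2\lesssim L^3s^4d$ and $\|h\|^2\lesssim L^6s^4$. Since $nT\le(q+1)N$, Lemma S6 gives $I\lesssim L^7s^4/\delta^2\le1/L$ along the segment. The total variation distance is at most $\frac12\int_0^1\sqrt{I(t)}\,dt$, which tends to zero.

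(b) Let $\Theta_t=\Theta+t\Delta$, where
$$
\Delta=\ell^{-1}\big(e_w\theta_{w'}^\top+e_{w'}\theta_w^\top\big)\Sigma^{-2}.
$$
Then $\|\Delta\|_F^2\le1/(\ell\gamma)$. Fix $a$. For $|t|\le a\sigma_*\lesssim\delta\sqrt{d\ell}$, Assumption 3 gives $|t|\|\Delta\|_F=o(s)$ and $|t|\|\Delta\|_F^2=o(1)$. In particular, the path stays in $\mathcal K$ with $C_1=4$.

*The information.* With $\Pi=UU^\top$, we have $\Delta\Theta^\top=\ell^{-1}(e_we_{w'}^\top+e_{w'}e_w^\top)\Pi$. The derivative of the Gram matrix is
$$H=\Delta\Theta^\top+\Theta\Delta^\top+2t\Delta\Delta^\top.$$
It is supported on rows and columns $w,w'$. Its four entries with both indices in $\{w,w'\}$ are $O(1)$, and $H_{ww'}=1+o(1)$. The squares of the other entries sum to at most $2\ell^{-2}(\|\Pi_w\|^2+\|\Pi_{w'}\|^2)=2/\ell$. Since $d\ell\le2\mu^2p$, Lemma S6 gives
$$
\sigma_*^2I(t)\le\beta\{1+O(\ell)\}+O\{(1-\alpha)(1+d\ell)\}=\beta+o(1).
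$$

*The target.* Put $m_t=\Theta_t^\top\nu(\Theta_t\Theta_t^\top)$. Then $m_0=0$ and
$$\vartheta(t)=(\theta_w+t\Delta_w-m_t)^\top(\theta_{w'}+t\Delta_{w'}-m_t).$$
The matrix $\Delta$ has two nonzero rows, and $\|h\|+\|H\|_F/\sqrt d\lesssim\|\Delta\|_F$. By (S2),
$$\|\dot m_t\|\le\|\Delta^\top\nu(\Theta_t\Theta_t^\top)\|+\|\Theta_t\|\|\dot\nu\|\lesssim\|\Delta\|_F/\sqrt d.$$
Since $\Delta_w^\top\theta_{w'}+\theta_w^\top\Delta_{w'}=1$, it follows that
$$
\dot\vartheta(t)=1+O\big(|t|\|\Delta\|_F^2\big)+O\big(s\sqrt\ell\,\|\Delta\|_F\big)=1+o(1).
$$

By (T6), the lower limit of the normalized risk is at least $1/(\bar\beta+10/a^2)$, where $\bar\beta=\limsup_d\sup_{|t|\le a\sigma_*}\beta$. By Lemma S6, $\bar\beta$ is bounded in terms of $B$, and $\bar\beta=1$ if $\|\Theta\|_{2,\infty}\to0$. Let $a\to\infty$. ∎

### S3.3 Proof of Corollary 5

If $\|\Theta\|_{2,\infty}\to0$, then $d\nu_k\to1$, $\psi'(G_{jk})/\bar\rho\to1$ and $\psi_2(G_{jk})/\|\omega\|^2\to1$, uniformly in $j,k$. Hence $\|x-\Pi_{w'}/\bar\rho\|=o(\sqrt\ell)$. Also $|\mathbf 1^\top x|=|(\mathbf 1-d\nu)^\top x|=o(\sqrt{d\ell})$, so $\|y-x\|=o(\sqrt\ell)$. The same holds for $x'$ and $y'$. By (3),
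$$
\sigma_{ww'}^2\sim\frac{\|\omega\|^2}{\bar\rho^2}\cdot\frac{d^2\ell}{2N}.
$$
For $\omega_u\propto\rho^u$, we have $\bar\rho^2/\|\omega\|^2=\sum_{u\le q}\alpha^u\sim\alpha/(1-\alpha)$. Since $N\sim nT$, we get $\sigma_{ww'}\sim\sigma_*$, and the claim follows from Theorem 3. ∎
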